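# The Price of an Unknown Target in the Rate-Distortion-Deception Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion-deception function is the least rate needed when the reconstruction must be close to the source and its distribution must be within Kullback-Leibler divergence $P$ of a target. Its coding theorem lets the encoder depend on the target. We study the extra rate, or *price*, that one encoder needs in order to match the best rate-$R$ code for every target in a class. We use squared error and real sources and targets of finite variance. For $P=0$, the required rate is that of the hardest Wasserstein barycenter of the targets. For log-concave targets, $P=0$ and any source of finite differential entropy, the price tends to exactly $\frac12\ln\frac e2$ nats (0.2213 bit) as $R\to\infty$. For $P>0$, this high-rate price is at most $\frac P2+0.3803\ldots$ nats, and the bound is tight as $P\to\infty$ for every log-concave source. At every rate and for every source, log-concave targets cost at most $\frac P2+7$ nats. In contrast, for any atomless source, the worst-case price of $K$ unrestricted targets is $(K-1)R$.

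## I. Introduction

Rate-distortion theory [1] measures a reconstruction only by its distance from the source. Blau and Michaeli [2] added the requirement that the two have similar distributions, and [3] proved the corresponding coding theorem. References [4] and [5] prescribe an output distribution that may differ from that of the source. Recently, Akkoc, Liyanaarachchi, Ulukus and Yener [6] required the output distribution to be within Kullback-Leibler (KL) divergence $P$ of a target $P_Y$. They called this the *deception* constraint, and showed that the least rate is the rate-distortion-deception (RDD) function $R_Y(D,P)$.

The encoder in [6] is built for one target. In both applications proposed there, the target may become known only after compression.

- *Deception:* The statistics that a receiver accepts may change after the data have been stored.
- *Privacy:* One stored description may later be turned into requests to several manufacturers, each with its own inventory.

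We ask how far the coding theorem of [6] extends to an encoder that does not know the target.

The closest earlier work is [7], whose notion of a universal representation we borrow. There, the target is the source distribution and only $(D,P)$ varies. Reference [7] shows that one encoder loses nothing for a scalar Gaussian source, and gives approximate statements for other sources; see also [8]. References [9], [10] study this question with limited common randomness, and [11] studies it with classification constraints. When the unknown object is the distortion measure, [12] expresses a high-resolution loss as a gap between arithmetic and geometric means, and [13] bounds the loss of a codebook that does not depend on the quadratic metric. To our knowledge, the price of an unknown target distribution has not been determined before.

Our main contributions concern squared error and real sources and targets of finite variance.

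1. For $P=0$, we reduce the problem exactly to the RDD functions of barycenters (Theorem 1). For finitely many targets and finite differential entropies, we find the high-rate price, which does not depend on the source (Theorem 2).
2. For log-concave targets and sources of finite differential entropy, the high-rate price at $P=0$ is $\frac12\ln\frac e2$ (Theorem 3). Two exponential targets already force this loss.
3. Relaxing the deception constraint can make an unknown target more expensive. For log-concave sources and targets, the high-rate price is $\frac P2+\frac12(\ln2\pi-\gamma-\frac12)+o(1)$ as $P\to\infty$, where $\gamma$ is Euler's constant (Theorem 4).
4. Log-concave targets cost at most $\frac P2+7$ at every rate, even for discrete or singular sources (Theorem 5). For unrestricted targets, no such bound exists (Theorem 6).

## II. Problem Formulation

Rates are in nats and the distortion is squared error. Except in Section VI, the source $X$ and all targets are real and have finite variance. Reconstructions of infinite variance have infinite distortion and are ignored. The RDD function of [6] is

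$$R_Y(D,P)=\inf\{I(X;\hat X):\ \mathbb E(X-\hat X)^2\le D,\ D_{KL}(P_{\hat X}\|P_Y)\le P\},$$

with $\inf\emptyset=\infty$. For finite $R,P\ge0$, the best distortion when the target is known is

$$D_Y(R,P)=\min\{\mathbb E(X-\hat X)^2:\ I(X;\hat X)\le R,\ D_{KL}(P_{\hat X}\|P_Y)\le P\}.$$

The minimum exists because KL balls are weakly compact and all three functionals are lower semicontinuous. Let $\mathcal C$ be a class of targets. As in [6], $X^n$ is i.i.d. and unlimited common randomness $U$ is available.

**Definition 1.** A rate $r$ is achievable for $(\mathcal C,R,P)$ if, for every $\epsilon>0$, there are an $n$ and a single encoder $f$ with $H(f(X^n,U)|U)<n(r+\epsilon)$ such that the following holds. For each $P_Y\in\mathcal C$, some decoder $\hat X^n=g_Y(f(X^n,U),U)$ satisfies

$$\frac1n\sum_{i=1}^n\mathbb E(X_i-\hat X_i)^2\le D_Y(R,P),\qquad \frac1n\sum_{i=1}^nD_{KL}(P_{\hat X_i}\|P_Y)\le P.$$

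The *price* $\Pi(\mathcal C,R,P)$ is the infimum of the achievable rates minus $R$.

A *representation* is a random variable $Z$ jointly distributed with $X$. It *serves* $P_Y$ if some $\hat X$ generated from $Z$ has distortion at most $D_Y(R,P)$ and satisfies $D_{KL}(P_{\hat X}\|P_Y)\le P$. The next lemma adapts the coding theorems of [6], [7].

**Lemma 1.** $R+\Pi(\mathcal C,R,P)=\inf\{I(X;Z): Z\text{ serves every }P_Y\in\mathcal C\}$.

For a distribution $\nu$, let $Q_\nu$ be its quantile function, $\mu_\nu=dQ_\nu$ the Stieltjes measure on $(0,1)$, and $q_\nu$ the almost everywhere derivative of $Q_\nu$. Recall that $\nu$ has a density exactly when $q_\nu>0$ a.e., and that then its differential entropy is $h(\nu)=\int\ln q_\nu$. Integrals without limits are over $(0,1)$. The Wasserstein distance is given by $W_2^2(P_X,\nu)=\int(Q_X-Q_\nu)^2$.

With $\tilde X=\mathbb E[X|Z]$, define

$$G_Z(u)=\int_0^u(Q_{\tilde X}-Q_X),\qquad \delta_\nu(Z)=\int G_Z\,d\mu_\nu,\qquad \delta_\nu(R)=\inf_{I(X;Z)\le R}\delta_\nu(Z).$$

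We have $G_Z\ge0$, since $\tilde X$ is below $X$ in the convex order. The following is a one-dimensional form of a decomposition in [7], [8].

**Lemma 2.** The least distortion of a reconstruction with distribution $\nu$ generated from $Z$ is

$$W_2^2(P_X,\nu)+2\delta_\nu(Z).\tag{1}$$

Moreover, $Z$ serves $P_Y$ if $\delta_\nu(Z)\le\delta_\nu(R)$ for all $\nu$ with $D_{KL}(\nu\|P_Y)\le P$. For $P=0$, this condition is also necessary.

Thus the encoder chooses one function $G_Z$, and each target integrates it against its own measure. In particular, $\delta_\nu(Z)$ is linear in $Q_\nu$. For $\nu_1,\dots,\nu_K\in\mathcal C$ and a probability vector $\lambda$, let $Y_\lambda$ have quantile function $\sum_k\lambda_kQ_{\nu_k}$. Its distribution is the Wasserstein barycenter of the $\nu_k$. Put

$$D_\lambda=W_2^2(P_X,P_{Y_\lambda})+2\sum_k\lambda_k\delta_{\nu_k}(R).$$

**Theorem 1.** For every nonempty $\mathcal C$ and every $R\ge0$,

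$$R+\Pi(\mathcal C,R,0)=\sup R_{Y_\lambda}(D_\lambda,0),$$

where the supremum is over finite subsets of $\mathcal C$ and their weights $\lambda$.

Lemmas 1 and 2 and Theorem 1 are proved in Appendix A. We next evaluate the price for specific classes.

## III. Finitely Many Targets

In this section, $h(X)$ is finite. Let

$$\varepsilon_R=\frac{e^{h(X)-2R}}{4\pi e}.$$

We need a converse and a construction. The converse follows from a known formula in entropic optimal transport [14].

**Lemma 3.** If $h(\nu)$ is finite, then $\delta_\nu(R)\ge\varepsilon_Re^{h(\nu)}$ for all $R\ge0$.

The construction controls $G_Z$ at every point, which lets it handle infinitely many targets at once. Call $\Delta:(0,1)\to(0,\infty)$ a *profile* if it is continuous, bounded, and at least $c\,u(1-u)$ for some $c>0$.

**Lemma 4.** For every profile $\Delta$, there are representations $Z_R$ with $G_{Z_R}\le\varepsilon_R\Delta$ on $(0,1)$ and

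$$\limsup_{R\to\infty}\,[I(X;Z_R)-R]\le-\frac12\int\ln\Delta.$$

Both lemmas are proved in Appendix B. Suppose that a profile satisfies $\int\Delta\,d\mu_\nu\le e^{h(\nu)}$ for every $\nu$ within divergence $P$ of a target in $\mathcal C$. Then $\delta_\nu(Z_R)\le\varepsilon_Re^{h(\nu)}\le\delta_\nu(R)$ for all these $\nu$, and therefore

$$\limsup_{R\to\infty}\Pi(\mathcal C,R,P)\le-\frac12\int\ln\Delta.\tag{2}$$

For finite classes and $P=0$, optimizing this bound gives the exact answer.

**Theorem 2.** Let $\mathcal C=\{\nu_1,\dots,\nu_K\}$, and let $h(X)$ and all $h(\nu_k)$ be finite. Then

$$\lim_{R\to\infty}\Pi(\mathcal C,R,0)=\frac12\max_\lambda\int\ln\Big(\sum_k\lambda_ke^{-h(\nu_k)}q_{\nu_k}\Big),\tag{3}$$

where $\lambda$ ranges over probability vectors.

The proof is in Appendix C.

**Remark 1.** To read (3), rescale each target to have zero differential entropy. The price is then half the largest entropy of a barycenter. It is a gap between arithmetic and geometric means, as in [12], with quantile densities in the role of distortion weights.

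## IV. Log-Concave Targets

Let $\mathcal L$ be the class of all distributions with a log-concave density. It contains the Gaussian, uniform, Laplace and exponential distributions of every location and scale. We consider three regimes.

### Regime 1. High Rate and Perfect Deception

Here, the price is governed by a sharp inequality between entropy and Gini's mean difference.

**Lemma 5.** Let $Y$ have distribution function $F$ and a density $f$ that is positive and continuous on $\{0<F<1\}$. Suppose that $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing there. If $Y'$ is an independent copy of $Y$, then

$$\mathbb E|Y-Y'|=2\int u(1-u)\,d\mu_Y\le e^{h(Y)-1}.$$

Equality holds for exponential distributions.

The proof is in Appendix D. The hypothesis is bi-log-concavity [15], which holds on all of $\mathcal L$ and for some multimodal distributions. The analogous inequality for the standard deviation $\sigma$ of a log-concave variable is due to [16]. Combining that result with $\mathbb E|Y-Y'|\le2\sigma/\sqrt3$ would lose a factor of $2/\sqrt3$.

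**Theorem 3.** If $h(X)$ is finite, then

$$\lim_{R\to\infty}\Pi(\mathcal L,R,0)=\frac12\ln\frac e2 .$$

The same limit holds for the class in Lemma 5, and for the class consisting of one exponential distribution and its mirror image.

*Proof.* Take $\Delta(u)=2e\,u(1-u)$. By Lemma 5, (2) applies, and $-\int\ln\Delta=\ln\frac e2$.

For the lower bound, the two exponential targets have $e^{-h}q=\frac1{e(1-u)}$ and $e^{-h}q=\frac1{eu}$. Their average is $1/\Delta$, so Theorem 2 gives the same constant. ∎

**Remark 2.** The function $1/\Delta$ is the quantile density of a logistic distribution. Thus, at high rate, an encoder that knows only that the target is log-concave should allocate its precision as if the target were logistic.

### Regime 2. High Rate and a Positive Deception Budget

For $P>0$, the reconstruction need not be log-concave, and we need a different profile. Define

$$\Delta_*(u)=\max\{e^{h(\xi)}:\ 0\le\xi\le1,\ \mathbb E\xi=u\}.$$

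The maximizer has a truncated exponential density. The function $\Delta_*$ is continuous and symmetric about $1/2$. Testing uniform distributions gives $2u(1-u)\le\Delta_*(u)\le1$, so $\Delta_*$ is a profile.

**Lemma 6.** If $P_Y\in\mathcal L$ and $D_{KL}(\nu\|P_Y)\le P$, then $h(\nu)$ is finite and $\int\Delta_*\,d\mu_\nu\le e^{h(\nu)+P}$.

The proof is in Appendix E. The density proportional to $e^{-by}$ on $[0,1]$ has mean $u(b)=\frac1b-\frac1{e^b-1}$, and $(\ln\Delta_*)'(u(b))=b$. Two integrations by parts give

$$c_*:=-\frac12\int\ln\Delta_*=\frac12\int_0^\infty u(b)^2\,db=\frac12\Big(\ln2\pi-\gamma-\frac12\Big)=0.3803\ldots$$

This integral also governs the volume of random polytopes in the cube [17], and was evaluated in [18].

**Theorem 4.** If $h(X)$ is finite, then for every $P\ge0$,

$$\limsup_{R\to\infty}\Pi(\mathcal L,R,P)\le\frac P2+c_*.\tag{4}$$

If $X$ has a log-concave density, then

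$$\lim_{P\to\infty}\Big[\liminf_{R\to\infty}\Pi(\mathcal L,R,P)-\frac P2\Big]=c_*.\tag{5}$$

Inequality (4) is (2) with $\Delta=e^{-P}\Delta_*$, which is allowed by Lemma 6. The matching lower bound is proved in Appendix F.

**Remark 3.** The lower bound uses targets supported on short intervals. With a large budget, the best reconstruction moves nearly all its mass to the two ends of the interval. The decoder then mainly needs to know whether $X$ exceeds a threshold. An informed encoder concentrates its precision near that threshold, whereas an uninformed encoder must be precise near all thresholds.

### Regime 3. Arbitrary Rate and Arbitrary Source

Up to an additive constant, (4) needs neither a high rate nor a source density.

**Theorem 5.** For every real source of finite variance and all $R,P\ge0$,

$$\Pi(\mathcal L,R,P)\le\frac P2+7.$$

The proof is in Appendix G. By (5), the coefficient $1/2$ cannot be reduced. We have not optimized the constant $7$.

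## V. Arbitrary Targets

Without a restriction on the shape of the targets, storing a separate description for each one is optimal in the worst case.

**Theorem 6.** If $X$ has no atoms, then for all $R>0$, $P\ge0$ and $K\ge1$,

$$\sup_{|\mathcal C|\le K}\Pi(\mathcal C,R,P)=(K-1)R.$$

*Proof.* For the upper bound, let $Z$ consist of the $K$ optimal reconstructions, drawn independently given $X$. Then $I(X;Z)\le KR$.

For the lower bound, take a small $a>0$ and cut the line at $Q_X(a),Q_X(2a),\dots,Q_X((K+1)a)$. Let $V$ index the piece containing $X$, so that $H(V)\to0$ as $a\to0$. Split the $k$th bounded piece into $2^{j_k}$ intervals of equal length. Let $Y_k$ be the midpoint of one of these intervals that is nearest to $X$.

The variable $Y_k$ is constant on each of the other pieces. As $j_k$ grows, $H(Y_k|V)$ increases from $0$ to infinity in steps of at most $a\ln2$. Choose the largest $j_k$ with $H(Y_k|V)\le R-H(V)$. Then $H(Y_k)\le R$, so $D_{Y_k}(R,P)\le\mathbb E(X-Y_k)^2$.

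A reconstruction at finite divergence from $P_{Y_k}$ takes values among these midpoints. To meet the distortion constraint, it must equal $Y_k$ almost surely. Hence any $Z$ that serves all $K$ targets satisfies

$$I(X;Z)\ge H(Y_1,\dots,Y_K|V)=\sum_kH(Y_k|V)\ge K\big(R-H(V)-a\ln2\big).$$

Letting $a\to0$ completes the proof. ∎

## VI. Vector Gaussian Source

The restriction of Theorem 5 to scalar sources is also necessary. Definition 1 and Lemma 1 apply to vectors without change.

**Theorem 7.** Let $X\sim\mathcal N(0,I_M)$, and let $\mathcal C$ consist of all $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Then $\Pi(\mathcal C,R,0)=(M-1)R$.

*Proof.* Put $\rho^2=1-e^{-2R}$. If $I(X;\hat X)\le R$, each coordinate of $X$ in the eigenbasis of $\Sigma$ has correlation at most $\rho$ with the same coordinate of $\hat X$. Thus $\mathbb E[X^T\hat X]\le\rho\operatorname{tr}\Sigma^{1/2}$. Take $Z=\rho X+e^{-R}N$, with $N$ an independent standard Gaussian vector. Then $I(X;Z)=MR$, and $\hat X=\Sigma^{1/2}Z$ attains this bound for every $\Sigma$.

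Conversely, take $\Sigma=vv^T+\eta^2I_M$ with $\|v\|=1$. An informed encoder obtains $\mathbb E[X^T\hat X]\ge\rho$ by describing only $v^TX$. From a representation $Z$, the Cauchy-Schwarz inequality gives

$$\mathbb E[X^T\hat X]\le\sqrt{(1+\eta^2)\operatorname{Var}(v^T\tilde X)}+M\eta .$$

Letting $\eta\to0$ shows that a $Z$ serving $\mathcal C$ has $\operatorname{Var}(v^T\tilde X)\ge\rho^2$ for every $v$. Hence $\operatorname{Cov}(X-\tilde X)\preceq e^{-2R}I_M$, which implies $I(X;Z)\ge MR$. ∎

## VII. Conclusion

We studied RDD coding under squared error when the encoder does not know the target. For scalar sources and log-concave targets, the price is bounded by $\frac P2+7$. We found its exact high-rate value at $P=0$ for sources of finite differential entropy, and as $P\to\infty$ for log-concave sources. For unrestricted targets or vector sources, the price can be proportional to the rate. The exact price for log-concave targets at intermediate budgets, and the best constant in Theorem 5, remain open.

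## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

*Lemma 1.* Given a code, let $i$ be an independent uniform index and put $Z=(f(X^n,U),U,i)$. Then $I(X_i;Z)\le H(f(X^n,U)|U)/n$. By the convexity of KL divergence, $Z$ serves every target.

For achievability, we use the strong functional representation lemma [19]. For any pair $(A,B)$, it gives a $U$ independent of $A$ such that $B$ is a function of $(A,U)$ and $H(B|U)\le I(A;B)+\ln(I(A;B)+1)+O(1)$. Apply it to $n$ i.i.d. copies of $(X,Z)$. Each decoder recovers $Z^n$ and applies its own channel to each symbol, using further common randomness. ∎

*Lemma 2.* If $\hat X\sim\nu$ is generated from $Z$, then $\mathbb E[X\hat X]=\mathbb E[\tilde X\hat X]\le\int Q_{\tilde X}Q_\nu$, with equality for the monotone coupling. The least distortion is therefore

$$W_2^2(P_X,\nu)+2\int(Q_X-Q_{\tilde X})Q_\nu .$$

Integration by parts gives (1). The boundary terms vanish because $G_Z(u)=o(u^{1/2})$ and $Q_\nu(u)=o(u^{-1/2})$ near $0$, and similarly near $1$.

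Expression (1) also equals $\mathbb E(X-\tilde X)^2+W_2^2(P_{\tilde X},\nu)$. It is lower semicontinuous in $\nu$, so it attains its minimum on the KL ball. By data processing, $D_Y(R,P)$ is the infimum of $W_2^2(P_X,\nu)+2\delta_\nu(R)$ on that ball. The remaining claims follow. ∎

*A compactness property.* Replacing $Z$ by $\tilde X$ preserves $G_Z$ and does not increase the information. Let $\mathcal K_r$ be the set of joint distributions of $(X,\tilde X)$ with $X\sim P_X$, $\mathbb E[X|\tilde X]=\tilde X$ and $I(X;\tilde X)\le r$.

Since $\mathbb E\tilde X^2\le\mathbb EX^2$, this set is tight and uniformly integrable. Mutual information is lower semicontinuous, so $\mathcal K_r$ is weakly compact. On $\mathcal K_r$, each $G_Z(u)$ is continuous, and each $\delta_\nu(Z)$ is lower semicontinuous by Fatou's lemma.

*Theorem 1.* If $Z$ serves $\mathcal C$, then

$$\delta_{Y_\lambda}(Z)=\sum_k\lambda_k\delta_{\nu_k}(Z)\le\sum_k\lambda_k\delta_{\nu_k}(R),$$

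so $I(X;Z)\ge R_{Y_\lambda}(D_\lambda,0)$.

Conversely, let $r$ exceed the supremum, and fix $\nu_1,\dots,\nu_K\in\mathcal C$. Consider the vectors $d\in\mathbb R^K$ for which some $Z$ has $I(X;Z)\le r$ and $\delta_{\nu_k}(Z)\le d_k$ for all $k$. This set is upward closed, convex by time sharing, and closed by compactness.

Suppose that it does not contain $(\delta_{\nu_k}(R))_k$. A separating hyperplane then gives a probability vector $\lambda$ with $\delta_{Y_\lambda}(Z)>\sum_k\lambda_k\delta_{\nu_k}(R)$ whenever $I(X;Z)\le r$. This contradicts $R_{Y_\lambda}(D_\lambda,0)<r$.

Thus every finite subset of $\mathcal C$ is served by a member of $\mathcal K_r$. By the finite intersection property, so is $\mathcal C$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

*Lemma 3.* For real $X,\hat X$ with bounded, compactly supported densities and any $\beta>0$,

$$\mathbb E(X-\hat X)^2+2\beta I(X;\hat X)+\beta\ln(2\pi\beta)-\beta\big(h(X)+h(\hat X)\big)\ge W_2^2(P_X,P_{\hat X}).\tag{6}$$

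Indeed, by the dynamical formula [14, Eq. (4)], the minimum of the left side over couplings equals an infimum of a kinetic energy plus a nonnegative Fisher information. The kinetic energy is at least $W_2^2$.

To extend (6) to finite variances and entropies, clip each variable to $[-m,m]$ and add independent noise uniform on $[0,1/m]$. This does not increase the mutual information, and the new variables converge in $L^2$. The new source $X_m$ satisfies

$$h(X_m)\ge\mathbb P(|X|\le m)\,h(X\mid|X|\le m)-\mathbb P(|X|>m)\ln m\longrightarrow h(X),$$

and the same holds for $\hat X$. So (6) passes to the limit.

Now use (1) and take $\beta=2\varepsilon_Re^{h(\nu)}$. This gives $2\delta_\nu(Z)\ge\beta$ whenever $I(X;Z)\le R$. ∎

For Lemma 4, we need three facts. Write $X=Q_X(T)$ with $T$ uniform on $(0,1)$, and call $T$ the *rank* of $X$.

*(a) Rank bound.* If $W$ is uniform and generated from $Z$, then

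$$G_Z(u)\le\mathbb E\big[X(1_{W\le u}-1_{T\le u})\big]=\int k(v,u)\,d\mu_X(v).\tag{7}$$

Here $k(v,u)=\mathbb P(T\le v,W>u)$ for $v\le u$, and $k(v,u)=\mathbb P(T>v,W\le u)$ for $v\ge u$. Equality holds when $W$ is a rank of $\tilde X$.

*(b) Cutting.* Partition $(0,1)$ into open cells by a locally finite set of points. Let $Z$ reveal the cell of $T$, and draw $W$ uniformly in that cell. Then $k(v,u)$ vanishes unless $v,u$ lie in the same cell $J$, where it is at most $|J|/4$.

A cell with $\mu_X(J)<\infty$ can be cut into at most $2m-1$ open pieces, each of length at most $|J|/m$ and $\mu_X$-mass at most $\mu_X(J)/m$. Hence, for any $g>0$, we obtain $G_Z\le g$ on $J$ using at most

$$1+\sqrt{|J|\,\mu_X(J)/g}\tag{8}$$

pieces.

*(c) Gaussian noise.* Let $\phi(x)$ be the distance from $x$ to $2\mathbb Z$. Put $W=\phi(T+\sigma\xi)$, with $\xi$ an independent standard Gaussian. This is stationary reflected Brownian motion at time $\sigma^2$, so $W$ is uniform and $(T,W)$ is exchangeable.

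The function $m(s,x)=\mathbb E\phi(x+\sqrt s\,\xi)$ satisfies $m_s=\frac12m_{xx}$, $m_x(s,0)=0$ and $|m_x|\le1$. Therefore

$$\int k(v,u)\,dv=\int_0^u\big(m(\sigma^2,x)-x\big)dx=\frac12\int_0^{\sigma^2}m_x(s,u)\,ds\le\frac{\sigma^2}2.\tag{9}$$

The information $\iota(\sigma^2)=I(T;T+\sigma\xi)$ is continuous and at most $\frac12\ln(1+\sigma^{-2})$. It equals $-\frac12\ln(2\pi e\sigma^2)+o(1)$ as $\sigma\to0$.

*Lemma 4.* Fix $L\ge2$ and let $N=\lceil1/(L\sqrt{\varepsilon_R})\rceil$. Cut $(0,1)$ at the points $i/N$, and at $2^{-j}/N$ and $1-2^{-j}/N$ for $j\ge1$. Revealing the cell of $T$ costs $\ln N+o(1)$ as $R\to\infty$. On each cell, $u(1-u)$ varies by a bounded factor.

Rescale a cell $J$ to $(0,1)$, and normalize the restriction of $\mu_X$ to a probability measure $\bar\mu_J$. By (7), it suffices to obtain, in the rescaled cell and for every $u$,

$$\int k(v,u)\,d\bar\mu_J(v)\le t_J:=\frac{\varepsilon_R\inf_J\Delta}{|J|\,\mu_X(J)}.$$

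Call $J$ *good* if $\bar\mu_J$ is within total variation $t_J/L$ of Lebesgue measure. In a good cell, use (c) with $\sigma^2=2(1-1/L)t_J$. This suffices by (9), since $0\le k\le1$. In the other cells, use (b). In both cases, the conditional information is at most $\ln(1+t_J^{-1/2})$.

Let $R\to\infty$. By the Lebesgue differentiation theorem, for a.e. $u$ the cell $J\ni u$ satisfies $t_J\to\Delta(u)/(L^2q_X(u))$ and is eventually good.

The costs are uniformly integrable in $u$. To see this, put $y(u)=u(1-u)\mu_X(J)/|J|$. Its integral is at most a constant times $\int u(1-u)\,d\mu_X<\infty$, and $t_J^{-1}$ is at most a constant times $L^2y(u)/(u(1-u))^2$. So the costs are bounded in $L^2(0,1)$. It follows that

$$I(X;Z)\le-\frac12\ln\varepsilon_R+\int\Big[\iota\Big(\frac{2(1-1/L)\Delta}{L^2q_X}\Big)-\ln L\Big]+o(1).$$

The integrand is at most $\ln(1+\sqrt{q_X/\Delta})$, which is integrable. As $L\to\infty$, it tends to $\frac12\ln\frac{q_X}{4\pi e\Delta}$. By Fatou's lemma and the definition of $\varepsilon_R$, letting $L$ grow slowly with $R$ gives $I(X;Z)\le R-\frac12\int\ln\Delta+o(1)$. ∎

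## Appendix C: Proof of Theorem 2

Put $w_k=e^{-h(\nu_k)}q_{\nu_k}$. The integral in (3) is continuous in $\lambda$ by dominated convergence. Let $w=\sum_k\lambda_kw_k$ attain its maximum $C$. Taking the one-sided derivative toward the $k$th vertex, by monotone convergence, gives $\int w_k/w\le1$.

Let $\Delta_0=1/w$, except that $\Delta_0=0$ on a Lebesgue-null set carrying the singular parts of all $\mu_{\nu_k}$. Then

$$\int\Delta_0\,d\mu_{\nu_k}\le e^{h(\nu_k)},\qquad-\int\ln\Delta_0=C.$$

Approximate $\Delta_0$, in $L^1(\sum_k\mu_{\nu_k})$ and almost everywhere, by nonnegative continuous functions of compact support. Add a small multiple of $u(1-u)$, and multiply by a constant close to one. By Fatou's lemma, for each $\eta>0$ this gives a profile with $\int\Delta\,d\mu_{\nu_k}\le e^{h(\nu_k)}$ for all $k$ and $-\int\ln\Delta\le C+\eta$. The upper bound now follows from (2).

For a single target, $C=0$. The same profiles and Lemmas 3 and 4 then give

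$$\delta_\nu(R)=(1+o(1))\,\varepsilon_Re^{h(\nu)}\qquad(R\to\infty)\tag{10}$$

whenever $h(\nu)$ is finite. Under additional regularity, (10) is the known first-order expansion of entropic transport [20], [21].

For the lower bound, let $\bar\nu$ have quantile function $\sum_k\lambda_ke^{-h(\nu_k)}Q_{\nu_k}$, so that $h(\bar\nu)=C$. If $Z$ serves $\mathcal C$, then (10) gives $\delta_{\bar\nu}(Z)\le(1+o(1))\varepsilon_R$. Lemma 3, applied at rate $I(X;Z)$, yields $I(X;Z)\ge R+C/2-o(1)$. ∎

## Appendix D: Proof of Lemma 5

Let $\Gamma=\int u(1-u)q_Y$ and $p(u)=u(1-u)q_Y(u)/\Gamma$. Then $\int p=1$ and $\int\ln p=h(Y)-2-\ln\Gamma$. We must show that $\int\ln p\ge\ln2-1$. We compare $p$ with the linear function $2u$, as in Favard's inequality [22], although $p$ need not be concave.

By hypothesis, $p(u)/u$ is nonincreasing and $p(u)/(1-u)$ is nondecreasing. Thus, for $0<r\le1$,

$$p(ru)\ge rp(u),\qquad p(1-r(1-u))\ge rp(u).\tag{11}$$

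Let $m(s)$ be the Lebesgue measure of $\{p\le s\}$. Take $0<s<t<\sup p$, and put $r=s/t$ and $O=\{p>t\}$. Choose $c\in O$. By (11), the set $\{p>s\}$ contains the three disjoint sets

$$\{ru:u\in O,\ u<c\},\qquad[rc,\,1-r(1-c)],\qquad\{1-r(1-u):u\in O,\ u>c\}.$$

Their total measure is $r|O|+1-r$. Hence $m(s)/s\le m(t)/t$.

Let $m_0(t)=\min(t/2,1)$ be the distribution function of $2u$. By what we just proved, $m(s)>m_0(s)$ implies $m\ge m_0$ on $[s,\infty)$. Also $\int_0^\infty(m_0-m)=0$, since both distributions have mean one. So there is a $t_0>0$ with $m\le m_0$ below $t_0$ and $m\ge m_0$ above it. Therefore

$$\int\ln p-(\ln2-1)=\int_0^\infty\big(m_0(t)-m(t)\big)\Big(\frac1t-\frac1{t_0}\Big)dt\ge0.$$

For an exponential distribution, $p(u)=2u$ and equality holds. ∎

## Appendix E: Proof of Lemma 6

Let $f$ be the upper semicontinuous density of $P_Y$. It is bounded, and $\nu$ has finite variance and finite divergence from $P_Y$. Hence $h(\nu)$ is finite and $-\mathbb E_\nu\ln f\le h(\nu)+P$.

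Let $f_t$ be the maximum-entropy density on $[0,1]$ with mean $1-t$, and let $\Phi_t$ be its quantile function. Then $\int\ln\Phi_t'=\ln\Delta_*(t)$. If $\bar y$ is the mean of $\nu$, then for a.e. $v$,

$$Q_\nu(v)=\bar y+\int\big(1_{v>t}-(1-t)\big)\,d\mu_\nu(t).$$

Define $\tilde\nu$ by replacing each step with $\Phi_t$:

$$Q_{\tilde\nu}(v)=\bar y+\int\big(\Phi_t(v)-(1-t)\big)\,d\mu_\nu(t).$$

This is well defined because $\int|\Phi_t(v)-(1-t)|\,dv\le2t(1-t)$.

We have $\int_0^u\Phi_t\ge(u-t)^+$, with equality at $u=1$. Thus $\int_0^uQ_{\tilde\nu}\ge\int_0^uQ_\nu$, again with equality at $u=1$, so $\tilde\nu$ is below $\nu$ in the convex order. Since $-\ln f$ is convex,

$$h(\nu)+P\ge-\mathbb E_{\tilde\nu}\ln f\ge h(\tilde\nu)=\int\ln\Big(\int\Phi_t'(v)\,d\mu_\nu(t)\Big)dv.$$

Restrict the inner integral to a nondegenerate compact interval $A\subset(0,1)$. Apply Jensen's inequality to $\Phi_t'(v)/\Delta_*(t)$, under the probability measure proportional to $\Delta_*\,d\mu_\nu$ on $A$. Since $\int\ln(\Phi_t'(v)/\Delta_*(t))\,dv=0$, we get $h(\tilde\nu)\ge\ln\int_A\Delta_*\,d\mu_\nu$. Let $A$ increase to $(0,1)$. ∎

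## Appendix F: Proof of the Lower Bound in Theorem 4

We first construct reconstruction distributions that use the entire budget. We then show that their barycenter has large entropy, and finally choose targets that force the decoders to use them.

Write $q=q_X$ and $\alpha=P^{-2}$. In Steps 1 and 2, $P\to\infty$ and all estimates are uniform over $t\in[\alpha,1-\alpha]$. Constants may depend on the source.

*Step 1: The distributions.* Write $f_t(y)=e^{-a_t-b_ty}$ for the density in Appendix E. Then

$$a_t+b_t(1-t)=\ln\Delta_*(t),\qquad|(\ln\Delta_*)'(t)|=|b_t|\le\frac1{\min(t,1-t)}.$$

Define

$$B_t(u)=\int_t^u\big(Q_X(v)-Q_X(t)\big)dv=(u-t)^2\int_0^1(1-\theta)\,q\big(t+\theta(u-t)\big)\,d\theta,$$

$$\kappa(t)=\ln\frac{2\pi\Delta_*(t)}{q(t)}+\int\ln B_t.$$

Log-concavity makes $1/q$ concave, so $|(\ln q)'(u)|\le1/\min(u,1-u)$ a.e. The point $t+\theta(u-t)$ moves with speed $1-\theta$ as $t$ varies, and its distance from $\{0,1\}$ is at least $(1-\theta)\min(t,1-t)$. It follows that $|\kappa'(t)|=O(1/\min(t,1-t))$. Hence, on $[\alpha,1-\alpha]$, $\kappa=O(\ln P)$ and $\kappa$ is $O(P^2)$-Lipschitz.

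For $e^{-2P}\le\omega\le e^{-P/2}$, let

$$s(u)=\frac{\tau}{B_t(u)+q(t)\omega^2/2},\qquad S(u)=\int_0^us,$$

where $\tau$ is chosen so that $S(1)=1$. For $|u-t|\le\alpha^2$, we have $B_t(u)=(1+O(\alpha))q(t)(u-t)^2/2$. Elsewhere, $B_t\ge q(t)\alpha^4/4$. Thus, uniformly in $\omega$, we have $\tau=(1+o(1))q(t)\omega/(2\pi)$ and

$$s(u)=(1+o(1))\frac{\omega}{\pi(\omega^2+(u-t)^2)}\quad\text{for }|u-t|\le\alpha^2.\tag{12}$$

The same estimates give $\int\ln s=\ln\tau-\int\ln B_t+o(1)$ and $\int S=1-t+O(\alpha^2)$. So the distribution with quantile function $S$ has divergence from $f_t$ equal to

$$-\int\ln s+a_t+b_t\int S=\kappa(t)-\ln\omega+o(1).$$

By continuity, this equals $P$ for some $\omega_t=e^{\kappa(t)-P+o(1)}$. Denote the corresponding objects by $\tau_t,s_t,S_t$. The entropy of this distribution is

$$h_t=\int\ln s_t=\ln\Delta_*(t)-P+o(1).\tag{13}$$

*Step 2: Their barycenter.* Let $\mathcal T=[\alpha,1-\alpha]\cap e^{-2P}\mathbb Z$, so that $e^{-2P}|\mathcal T|\le1$ for large $P$. Put

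$$w=e^{-2P}\sum_{t\in\mathcal T}e^{-h_t}s_t.$$

For $u\in[2\alpha,1-2\alpha]$, keep only the terms with $|t-u|\le e^{-P/2}$. In these terms, $\omega_t=(1+o(1))e^{\kappa(u)-P}$ and $\Delta_*(t)=(1+o(1))\Delta_*(u)$.

By (12), we obtain a Riemann sum of a Cauchy density. Its width is much larger than the mesh $e^{-2P}$ and much smaller than the window $e^{-P/2}$. Together with (13), this gives

$$w(u)\ge(1-o(1))\frac{e^P}{\Delta_*(u)}$$

uniformly on $[2\alpha,1-2\alpha]$. On the remaining set, of measure $4\alpha$, the term with $t$ nearest to $1/2$ gives $w\ge e^{-O(P)}$. Since $\alpha P\to0$,

$$\int\ln w\ge P+2c_*-o(1).\tag{14}$$

*Step 3: The targets.* Now fix a large $P$ and let $R\to\infty$. Put $\ell=e^{-3R}$ and $c_t=Q_X(t)-\tau_tb_t$. For $t\in\mathcal T$, take as target the log-concave distribution of $c_t+\ell\xi$, where $\xi\sim f_t$.

Every allowed reconstruction has quantile function $c_t+\ell S$, where $0\le S\le1$ and

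$$-\int\ln S'+b_t\int S\le-\int\ln s_t+b_t\int S_t.\tag{15}$$

Put $\Lambda(S)=\int(Q_X-c_t)S$. By (1), the least distortion of this reconstruction from $Z$ is

$$\mathbb E(X-c_t)^2-2\ell\Lambda(S)+\ell^2\int S^2+2\ell\int G_Z\,dS.$$

An informed code may use $S_t$. Therefore, if $Z$ serves $\mathcal L$, then for each $t\in\mathcal T$ some allowed $S=S_{t,R}$ satisfies, by (10),

$$\Lambda(S_t)-\Lambda(S)+\int G_Z\,dS\le(1+o(1))\,\varepsilon_Re^{h_t}.\tag{16}$$

Here we absorbed a term $\ell/2=o(\varepsilon_R)$.

Our choice of $c_t$ gives $Q_X-c_t=(\tau_t/s_t)'+\tau_tb_t$. Integrating by parts and using $0\le S\le1$,

$$\frac{\Lambda(S)}{\tau_t}\le\frac1{s_t(1)}-\int\frac{S'}{s_t}+b_t\int S,$$

with equality for $S=S_t$. Combining this with (15), we obtain

$$\Lambda(S_t)-\Lambda(S)\ge\tau_t\int\Big(\frac{S'}{s_t}-1-\ln\frac{S'}{s_t}\Big)\ge0.\tag{17}$$

For every $\eta>0$, there is a $C_\eta$ with $|\ln x|\le\eta+C_\eta(x-1-\ln x)$ for all $x>0$. Hence (16) and (17) imply

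$$\int\Big|\ln\frac{S_{t,R}'}{s_t}\Big|\to0,\qquad\int G_Z\,dS_{t,R}\le(1+o(1))\,\varepsilon_Re^{h_t}.$$

Let $\bar\nu$ have quantile function $e^{-2P}\sum_te^{-h_t}S_{t,R}$. Since $\mathcal T$ is finite, $h(\bar\nu)\to\int\ln w$ and $\delta_{\bar\nu}(Z)\le(1+o(1))\varepsilon_R$. Lemma 3 gives

$$I(X;Z)\ge R+\frac12\int\ln w-o(1).$$

With (14) and (4), this proves (5). ∎

## Appendix G: Proof of Theorem 5

Put $\Gamma_\nu=\int u(1-u)\,d\mu_\nu$. Let $\varepsilon^*$ be the infimum of $\delta_\nu(R)/\Gamma_\nu$ over all $\nu$ within divergence $P$ of a member of $\mathcal L$. By Lemma 2, any $Z$ with $G_Z(u)\le\varepsilon^*u(1-u)$ serves $\mathcal L$. By the compactness property in Appendix A, it suffices to find, for each $\varepsilon>\varepsilon^*$, a $Z$ with

$$G_Z(u)\le\varepsilon u(1-u),\qquad I(X;Z)\le R+\frac P2+7.$$

Choose an allowed $\nu$ and a $Z_0$ with $I(X;Z_0)\le R$ and $\delta_\nu(Z_0)\le d:=\varepsilon\Gamma_\nu$. Let $T$ and $W$ be ranks of $X$ and $\mathbb E[X|Z_0]$, with ties broken by independent randomness. Then $I(T;W)\le R$, and the equality case of (7) gives

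$$\iint k(v,u)\,d\mu_X(v)\,d\mu_\nu(u)\le d.\tag{18}$$

We take $Z$ to be the cell of $T$ in a partition built in three stages.

*Stage 1.* Call $\mu_X(J)\mu_\nu(J)$ the *area* of an interval $J$, with $0\cdot\infty=0$. Starting at $1/2$ and moving outward in both directions, cut off maximal open intervals of area at most $d$.

A cell whose endpoints both lie in $(0,1)$ has area at least $d$ once its outer endpoint is added. These half-open intervals are disjoint. In particular, the cuts do not accumulate inside $(0,1)$.

For such a cell $J=(a,b)$, put

$$x_J=\mathbb P(T\le a,\,W>b),\qquad y_J=\mathbb P(T>b,\,W\le a).$$

On $[a,b]^2$, we have $k\ge\min(x_J,y_J)$. So (18) gives $\sum_J\min(x_J,y_J)\le1$. Since both ranks are uniform,

$$x_J-y_J=\mathbb P(T>b,\,W\in J)-\mathbb P(T\in J,\,W>b),$$

and hence $|x_J-y_J|\le|J|$. Thus $\sum_J(x_J+y_J)\le3$.

Number the cells consecutively, and let $n(u)$ be the number of the cell containing $u$. The last sum is the expected number of cells strictly between those of $T$ and $W$. Hence $\mathbb E|n(T)-n(W)|\le4$. Comparing with the distribution $\frac19(4/5)^{|j|}$ on $\mathbb Z$, we get

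$$H(n(T))\le I(T;W)+H\big(n(T)-n(W)\big)\le R+\ln9+4\ln\tfrac54.\tag{19}$$

*Stage 2.* Add cuts at $2^{-j}$ and $1-2^{-j}$ for $j\ge1$. This costs at most $3\ln2$. Every cell still has area at most $d$, and $u(1-u)$ varies on it by a factor of at most $2$.

*Stage 3.* For each resulting cell, put

$$p_J=\frac1{\Gamma_\nu|J|}\int_Ju(1-u)\,d\mu_\nu,$$

so that $p_J>0$ and $\sum_J|J|p_J=1$. Apply (8) with $g=\varepsilon\inf_Ju(1-u)$. This gives the required bound on $G_Z$. Since $\mu_X(J)\le d/\mu_\nu(J)$, the cell $J$ is cut into at most $1+\sqrt{2/p_J}$ pieces.

By Jensen's inequality, applied to each of the two sums, the additional entropy is at most

$$\sum_J|J|\ln\big(\sqrt{p_J}+\sqrt2\big)-\frac12\sum_J|J|\ln p_J\le\ln(1+\sqrt2)+\frac12\big(2+\ln\Gamma_\nu-h(\nu)\big).$$

Lemma 6 and $\Delta_*\ge2u(1-u)$ give $\ln\Gamma_\nu-h(\nu)\le P-\ln2$. Adding the three stages,

$$H(Z)\le R+\frac P2+\ln9+4\ln\tfrac54+\tfrac52\ln2+\ln(1+\sqrt2)+1<R+\frac P2+7.\qquad∎$$
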